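# The Possible Rate–Exponent Profiles of Interactive Testing Against Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two nodes test against independence by exchanging $q$ messages at total rate $R$. For each $q$ and each choice of the last speaker, the optimal type II error exponent under vanishing type I error is a curve in $R$. The question of which families of curves can come from a single source is studied. Three conditions are evidently necessary: each curve is concave, nondecreasing, and at most $R$; an extra round cannot hurt; and all curves have the same finite limit. It is shown that every family satisfying these conditions is approximated arbitrarily well by a finite-alphabet source, uniformly in the rate and the number of rounds. Every finite table of exponents in the interior of the permitted region is attained exactly. These results place no bound on the alphabets. For alphabets of size at most $k$, the largest gain of interaction over one-way testing is shown to be $\frac14\log k$, up to an additive constant.

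## I. INTRODUCTION

The study of hypothesis testing under communication constraints goes back to Berger [1]. Ahlswede and Csiszár [2] found the optimal error exponent for testing against independence with one message, and Xiang and Kim [3] extended the problem to $q$ rounds (see also [4], [5]). Xiang and Kim observed that the one-way exponent of a Z source depends on which node speaks. They then combined two oppositely oriented copies of that source to show that two rounds can beat one.

Further gaps have since been found, mostly in secret key generation, which is governed by the same single-letter quantities. Tyagi [6] gave a ternary source for which a second round helps. Liu, Cuff, and Verdú [7] and Liu [8] showed that interaction helps for certain binary sources. Bafna, Ghazi, Golowich, and Sudan [9] hid a key behind a chain of pointers and separated roughly $q/2$ rounds from $q$ rounds for keys of fixed length. Golowich and Sudan [10] obtained an unbounded gap between $q$ and $q+2$ rounds in the asymptotic rate setting.

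Each of these results exhibits a particular gap, and none says how the gaps of one source are related. Does the forward curve restrict the backward curve? If several rounds bring almost nothing, must the next one also bring little? Can the third round matter only at high rates and the fourth only at low rates?

This paper asks for all such relations at once. We call the collection of all rate–exponent curves of a source its *profile*, and we determine the uniform closure of the set of profiles of finite sources. Only the evident constraints survive. We know of no earlier characterization of this kind, even for the pair of one-way curves.

The construction borrows the use of pointers from [9] and [11], and the use of extractors [12] to mask keys from bounded-storage cryptography [13]. One step of the converse is a one-sided rectangle estimate in the spirit of Razborov [14]. The main task is to make a single source charge a prescribed rate, with the exact leading constant, for every exponent and every number of rounds.

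Section II defines the profile and bounds the gain from interaction for a given alphabet size. Section III states and proves the main theorems. Section IV translates the approximation theorem to secret key generation.

Notation follows [15], and logarithms are to base 2. For a node $i\in\{1,2\}$, the other node is $i'=3-i$. We write $x^+=\max\{x,0\}$, and $d_{\rm TV}$ for total variation distance.

## II. INTERACTIVE HYPOTHESIS TESTING WITH A TOTAL RATE CONSTRAINT

Let $(X_1,X_2)\sim p(x_1,x_2)$ be a source on finite alphabets. Node $i$ observes $X_i^n$. The pairs are i.i.d. according to $p(x_1,x_2)$ under $H_0$ and according to $p(x_1)p(x_2)$ under $H_1$. A $(2^{nR},n)$ test of *type* $(q,i)$ consists of

- encoders with which the nodes take turns for $q$ rounds, node $i$ going last, where each index is a function of the sender's sequence and the earlier indices, and the sizes of the $q$ index sets have product at most $2^{nR}$; and
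- a tester at node $i'$, which decides from the indices and $X_{i'}^n$.

Let $\beta_n^*(R,\epsilon)$ be the least type II error probability among such tests with type I error probability at most $\epsilon$. Define

$$\theta_q^{(i)}(R)=\lim_{\epsilon\to0}\liminf_{n\to\infty}-\frac1n\log\beta_n^*(R,\epsilon).$$

The *profile* of the source is the family $(\theta_q^{(i)}:q\ge1,\ i\in\{1,2\})$.

A *protocol* of type $(q,i)$ is a tuple $U=U^q$ of finite random variables drawn according to $\prod_l p(u_l|u^{l-1},x_{i_l})$, where $i_l$ is the sender in round $l$. Its rate and gain are

$$r(U)=I(U;X_1,X_2)=\sum_{l}I(U_l;X_{i_l}|U^{l-1}),$$

$$g(U)=I(X_1;X_2)-I(X_1;X_2|U)=\sum_l I(U_l;X_{i_l'}|U^{l-1}).$$

**Theorem 1 ([2]–[5]):** $\theta_q^{(i)}(R)=\sup\{g(U):r(U)\le R\}$, where the supremum is over protocols of type $(q,i)$.

This is the total-rate form of the characterization in [3]. Since its ingredients are spread over several papers, a proof is included in the Appendix.

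Call a family $f=(f_q^{(i)})$ of functions $[0,\infty)\to[0,\infty)$ *admissible* if

- **(A1)** each $f_q^{(i)}$ is concave and nondecreasing, and $f_q^{(i)}(R)\le R$;
- **(A2)** $f_{q+1}^{(i)}\ge\max\{f_q^{(1)},f_q^{(2)}\}$ for all $q$ and $i$;
- **(A3)** all the functions have the same finite limit as $R\to\infty$.

Every profile is admissible. Condition (A1) follows from time sharing and $g\le r$. Condition (A2) follows by adding an empty first or last message. Condition (A3) holds with limit $I(X_1;X_2)$. Note that (A1) makes each function 1-Lipschitz.

We will repeatedly use the following standard property of protocols. If $X_1$ and $X_2$ are conditionally independent given $W$, and $W\to(X_1,X_2)\to U$ form a Markov chain, then

$$X_1\text{ and }X_2\text{ are conditionally independent given }(W,U^l)\text{ for every }l.\tag{1}$$

We also need to mix sources.

**Lemma 1:** Let both nodes observe a finite random variable $\Xi$ with pmf $(\lambda_a)$ and, when $\Xi=a$, a source whose type $(q,i)$ curve is $\theta_a$. The type $(q,i)$ curve of this mixture is within $H(\Xi)$ of

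$$\sup\Big\{\sum_a\lambda_a\theta_a(R_a):\sum_a\lambda_aR_a\le R\Big\}.$$

*Proof:* A protocol for the mixture is a choice of one protocol for each component. If these have rates $r_a$ and gains $g_a$, then $r(U)=I(\Xi;U)+\sum_a\lambda_ar_a$ and $g(U)=I(\Xi;U)+\sum_a\lambda_ag_a$. Now use $0\le I(\Xi;U)\le H(\Xi)$ and the Lipschitz property. ∎

The next result shows how far the idea behind the double Z example of [3] can be taken. It also introduces the mechanism of Section III: a speaker pays for not knowing which part of its observation matters.

**Proposition 1:** Let $k\ge2$. If both alphabets have size at most $k$, then for all $q,i,R$,

$$\theta_q^{(i)}(R)-\min\{\theta_1^{(1)}(R),\theta_1^{(2)}(R)\}\le\tfrac14\log k.$$

For some such source and some $R$, both two-round exponents exceed both one-way exponents by at least $\frac14\log k-\frac94$.

*Proof:* Put $I=I(X_1;X_2)$. Every curve is at most $\min\{R,I\}$. By concavity, each one-way curve is at least $\min\{RI/\log k,I\}$. The difference is at most $I-I^2/\log k\le\frac14\log k$.

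For the second claim let $F=\lfloor\sqrt{k/2}\rfloor$ and $X_i=(S_i,Y_{i,0},Y_{i,1})$. Here the $S_i$ are uniform bits and the $Y$'s are uniform on $[1:F]$, all independent except for the constraint $Y_{1,S_2}=Y_{2,S_1}$. Then $I=\log F$. The protocol $U_1=S_1$, $U_2=(S_2,Y_{2,S_1})$ has gain $\log F$ at rate $R=\log F+2$. If only node 1 speaks at this rate, then

$$I(U;X_2)\le I(U;S_1)+\tfrac12\sum_{s=0}^1I(U;Y_{1,s}|S_1)\le\tfrac12\big(I(U;X_1)+I(U;S_1)\big)\le\tfrac12(R+1).$$

The source is symmetric, so the gap is at least $\frac12\log F-\frac32\ge\frac14\log k-\frac94$. ∎

## III. ATTAINABLE RATE–EXPONENT PROFILES

Once the alphabets are unrestricted, admissibility is the only constraint up to approximation.

**Theorem 2:** A family $f$ is admissible if and only if for every $\epsilon>0$ there is a finite-alphabet source such that

$$|\theta_q^{(i)}(R)-f_q^{(i)}(R)|\le\epsilon\qquad\text{for all }q\ge1,\ i\in\{1,2\},\ R\ge0.$$

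For finitely many values the approximation can be removed, except on the boundary. Let $\mathcal F$ be a finite set of triples $(q,i,R)$ with $R>0$. The *table* of a family $f$ is the vector of its values $f_q^{(i)}(R)$ on $\mathcal F$. Let $\mathcal V\subset\mathbb R^{\mathcal F}$ be the set of tables of admissible families.

**Theorem 3:** The set $\mathcal V$ is convex and has nonempty interior. Every interior point of $\mathcal V$ is exactly the table of the profile of some finite-alphabet source.

**Remark 1:** Theorem 2 is uniform in $q$, so it also prescribes the curve for unlimited interaction. It gives no control of slopes at $R=0$. The alphabets depend on $f$ and $\epsilon$ and are very large.

**Remark 2:** Not every admissible family is exactly a profile. Suppose $\theta_1^{(1)}(R)=R>0$. The supremum in Theorem 1 is attained for $q=1$ [2], and a maximizer satisfies $I(U;X_1|X_2)=0$. It is therefore also a protocol of type $(1,2)$, which forces $\theta_1^{(2)}(R)=R$. Admissibility does not imply this.

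**Example 1 (Directions):** Take any two functions that satisfy (A1) and have the same finite limit $I^*$. Use them as $f_1^{(1)}$ and $f_1^{(2)}$, and put $f_q^{(i)}(R)=\min\{R,I^*\}$ for $q\ge2$. Up to $\epsilon$, they are the forward and backward curves of one source. In particular, while the two curves of the Z source in [3] are ordered, those of other sources can cross arbitrarily many times.

**Example 2 (No diminishing returns):** Let $0<a_1\le a_2\le\dots\le1$ and $f_q^{(i)}(R)=\min\{a_qR,1\}$. The exponents at $R=1$ then follow the sequence $(a_q)$ to within $\epsilon$. They can stall for a hundred rounds, jump, stall for a thousand, and jump again.

**Example 3 (Rounds with separate rate windows):** Let $\psi_2,\dots,\psi_Q$ be sufficiently small, smooth, nonnegative functions with compact supports in $(0,\infty)$. Then $f_q^{(i)}(R)=1-e^{-R/2}+\sum_{l=2}^{\min\{q,Q\}}\psi_l(R)$ is admissible. Up to an arbitrarily small error, round $l$ thus improves the exponent by $\psi_l(R)$, in a window of rates of our choice.

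The "if" part of Theorem 2 holds because (A1)–(A3) are preserved under uniform limits. We prove the "only if" part in Sections III-A to III-D, and Theorem 3 in Section III-E.

### A. Construction of the Source

The source consists of many short keys, and each node holds its copies under several masks. A node can compute its $\ell$th mask almost for free if it still speaks after round $\ell$. Otherwise it must disclose a prefix of a private string. All masks of a node use prefixes of the *same* string. Removing several masks therefore costs the maximum of their prices rather than the sum.

Let $f$ be admissible with limit $I^*$. The case $I^*=0$ is trivial, so assume $I^*>0$. By (A2), both sequences $(f_q^{(i)})_q$ increase to the same function $f_\infty$. The convergence is uniform, by Dini's theorem on bounded intervals and by (A2) and (A3) on the tail. Replace $f_q^{(i)}$ by $f_\infty$ for all large $q$, and truncate all functions slightly below $I^*$. This preserves admissibility and changes $f$ arbitrarily little. We may therefore assume that, for some integer $Q$ and some finite $R_0$,

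- $f_q^{(i)}$ is the same function for all $q\ge Q$ and both $i$; and
- $f_q^{(i)}(R_0)=I^*$ for all $q$ and $i$.

For $\vartheta\in[0,I^*]$ define the excess rate

$$C_q^{(i)}(\vartheta)=\min\{R:f_q^{(i)}(R)\ge\vartheta\}-\vartheta.$$

It is convex, nonnegative, and zero at $0$, hence nondecreasing. Fix $\eta\in(0,1)$ and a positive integer $m$. Put $\delta=I^*/m$ and define the *prices*

$$c_{qj}^{(i)}=\big\lceil C_q^{(i)}(j\delta)/\delta\big\rceil,\qquad j\in[0:m].$$

They are nondecreasing in $j$ and constant in $q$ for $q\ge Q$. By (A2),

$$c_{q+1,j}^{(i)}\le\min\{c_{qj}^{(1)},c_{qj}^{(2)}\}.\tag{2}$$

Finally, let $b$ be a large integer and $N=b^2$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $b\to\infty$ with $f,\eta,m$ fixed. They are uniform in $q$, in $R$, and in the protocols considered.

The next lemma is the usual existence result for strong extractors.

**Lemma 2:** For each integer $c\ge0$ and all large $b$, there is a map $\mathrm{Ext}_c:\{0,1\}^{(c+4)b}\times[1:N]\to\{0,1\}^b$ such that every $Z$ with $\max_zp(z)\le2^{-2b}$ satisfies

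$$\frac1N\sum_{\sigma=1}^N d_{\rm TV}\big(\mathrm{Ext}_c(Z,\sigma),\mathrm{Unif}\big)\le b^{-1/3}.$$

*Proof:* By convexity it suffices to treat $Z$ uniform on a set of size $2^{2b}$. There are at most $2^{(c+4)b2^{2b}}$ such sets. For a uniform $\sigma$, the left side is the largest amount by which $\mathsf P\{(\sigma,\mathrm{Ext}_c(Z,\sigma))\in\mathcal T\}$ exceeds the density of $\mathcal T$, over the $2^{N2^b}$ subsets $\mathcal T$ of $[1:N]\times\{0,1\}^b$. Choose the map uniformly at random. By Hoeffding's inequality, a given pair of sets violates the bound with probability at most $\exp(-2b^{4/3}2^{2b})$. The union bound is below 1 for large $b$. ∎

Generate the following objects independently.

1) *Strings.* $Z_1$ and $Z_2$ are uniform on $\{0,1\}^B$, where $B=(4+\max c_{qj}^{(i)})b$.

2) *Trees.* For each node $i$, each $\ell\in[1:Q-1]$, and each $j\in[1:m]$, tree $(i,\ell,j)$ consists of independent uniform labels $T(v^{t-1})\in[1:N]$, one for each $t\in[1:\ell]$ and $v^{t-1}\in[1:N]^{t-1}$. The labels of depth $t$ belong to the node that *receives* round $t$ in a protocol of type $(\ell,i)$. The *path* is $V_1=T(\emptyset)$, $V_t=T(V^{t-1})$. The *seed* is $S_{\ell j}^{(i)}=V_\ell$, which is a label of node $i'$.

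3) *Hidden seeds.* For each $i$ and $j$, the seed $S_{Qj}^{(i)}$ is uniform on $[1:N]$.

4) *Keys.* For each $j$, draw $A_j\sim\mathrm{Bern}(1-\eta)$. The keys $K_j^{(1)},K_j^{(2)}$ are uniform on $\{0,1\}^b$. They are equal if $A_j=1$ and independent if $A_j=0$.

For $\ell\in[1:Q]$ and $c=c_{\ell j}^{(i)}$, the *mask* $\Phi_{\ell j}^{(i)}$ is $\mathrm{Ext}_c$ applied to the first $(c+4)b$ bits of $Z_i$ and the seed $S_{\ell j}^{(i)}$. Put

$$Y_j^{(i)}=K_j^{(i)}\oplus\Phi_{1j}^{(i)}\oplus\dots\oplus\Phi_{Qj}^{(i)}.$$

The observation $X_i$ consists of $Z_i$, the labels belonging to node $i$, and $Y_1^{(i)},\dots,Y_m^{(i)}$. Neither node observes the hidden seeds or the $A_j$.

Let $\Gamma$ consist of all paths, all hidden seeds, and $A_1,\dots,A_m$, so that $H(\Gamma)=O(\log b)$. Let $K_j=K_j^{(1)}$ if $A_j=1$ and $K_j=*$ otherwise. Write $K=K^m$, and $K_{\setminus j}$ for $K$ with $K_j$ deleted. The construction has two immediate properties.

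- Given $\Gamma$, the $K_j$ are independent, and $K$ is a function of $X_1$ and also of $X_2$.
- Given $(\Gamma,K)$, the observations $X_1,X_2$ are independent and $Z_1,Z_2$ are uniform.

For a protocol $U$, define

$$L=I(K;U|\Gamma),\qquad D=I(X_1,X_2;U|\Gamma,K).$$

By these properties and (1), $I(X_1;X_2|\Gamma)=H(K|\Gamma)$ and $I(X_1;X_2|\Gamma,U)=H(K|\Gamma,U)$. Conditioning on $\Gamma$ changes a mutual information by at most $H(\Gamma)$. Hence

$$|g(U)-L|\le2H(\Gamma)=o(b),\qquad L+D=I(X_1,X_2;U|\Gamma)\le r(U).\tag{3}$$

Let $\tilde\theta$ denote the profile of this source and put $\lambda=\delta/b$. In the next three subsections we fix a type $(q,i)$ and abbreviate $\tilde\theta_q^{(i)},f_q^{(i)},C_q^{(i)},c_{qj}^{(i)}$ to $\tilde\theta,f,C,c_j$.

### B. Achievability

Given $R$, let $s=\lfloor f(R)/\delta\rfloor$ and $q^\circ=\min\{q,Q\}$. For every $\ell<q^\circ$ and every $j$, the nodes announce the path of tree $(i,\ell,j)$, with $V_t$ sent in round $q-\ell-1+t$. This round lies in $[1:q-1]$. Its sender is node $i$ exactly when $\ell-t$ is odd, which is exactly when node $i$ owns the labels of depth $t$. So the schedule is feasible, and it costs $O(\log b)$ bits.

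In round $q$, node $i$ sends the first $(c_s+4)b$ bits of $Z_i$, together with

$$Y_j^{(i)}\oplus\bigoplus_{\ell<q^\circ}\Phi_{\ell j}^{(i)},\qquad j\in[1:s].$$

For $\ell\ge q^\circ$ and $j\le s$ we have $c_{\ell j}^{(i)}\le c_s$. The remaining masks of these keys are therefore functions of $(U,\Gamma)$, and so are $K_1,\dots,K_s$. Thus $L\ge(1-\eta)sb$. By (3), and since $s\delta+C(s\delta)\le R$,

$$\lambda r(U)\le(c_s+s+4)\delta+o(1)\le R+5\delta+o(1),$$

$$\lambda g(U)\ge f(R)-\delta-\eta I^*-o(1).$$

The Lipschitz property now gives

$$\lambda\tilde\theta(R/\lambda)\ge f(R)-6\delta-\eta I^*-o(1).\tag{4}$$

### C. Converse for a Single Key

Let $U$ be any protocol of type $(q,i)$ with $r(U)\le R_0/\lambda=O(b)$. For each node $h$, measure what has been disclosed about its string by the information density

$$J_h=\log\big(2^Bp(Z_h|U,\Gamma,K)\big),$$

and let $J=\max\{J_1,J_2\}$. We have $\mathsf EJ_h=I(Z_h;U|\Gamma,K)$. These two terms sum to at most $D$, because $Z_1,Z_2$ are independent given $(\Gamma,K)$. The negative part of an information density has mean at most $(\log e)/e<1$. Hence

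$$\mathsf EJ^+\le D+2.\tag{5}$$

The following lemma says that a key is disclosed only if the protocol would have paid its price even with that key switched off.

**Lemma 3:** For every $j\in[1:m]$,

$$I(K_j;U|\Gamma,K_{\setminus j})\le b\,\mathsf P\{J>c_jb\mid A_j=0\}+o(b).$$

*Proof:* Write $P_{\rm off}$ and $P_{\rm on}$ for the laws given $A_j=0$ and $A_j=1$. Let $W$ consist of $U$, $K_{\setminus j}$, and $\Gamma$ with $A_j$ deleted.

Under $P_{\rm off}$, the variables $Y_j^{(1)},Y_j^{(2)}$ are independent and uniform, and they are independent of $\Gamma$, $K_{\setminus j}$, and the rest of the observations. The seeds with index $j$ then play no role in the $Y$'s. Together with (1), this gives the following fact.

> (∗) Under $P_{\rm off}$, the observations $X_1,X_2$ are conditionally independent given $K_{\setminus j}$, $U^l$, and any part of $\Gamma$ obtained by deleting hidden seeds with index $j$ or final segments of paths with index $j$. Each hidden seed with index $j$ is independent of $X_1,X_2,U,K_{\setminus j}$ and the rest of $\Gamma$ jointly.

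For each node $h$, define

$$\alpha_h(k|w)=P_{\rm off}\{K_j^{(h)}=k,\ J_h\le c_jb\mid W=w\},\qquad\bar\alpha_h(w)=\sum_k\alpha_h(k|w),$$

$$d_h(w)=\sum_k\big(2^{-b}\bar\alpha_h(w)-\alpha_h(k|w)\big)^+\in[0,1].$$

Steps 1 and 2, which take place entirely under $P_{\rm off}$, show that

$$\mathsf E_{\rm off}\,d_h(W)=o(1).\tag{6}$$

If node $h$ never speaks, then $J_h=0$ and $K_j^{(h)}$ is uniform given $W$, so $d_h=0$. Otherwise let $l^*\in\{q-1,q\}$ be the last round in which it speaks. Put $\ell=\min\{l^*,Q\}$, $c=c_{\ell j}^{(h)}$, and $S=S_{\ell j}^{(h)}$. By (2), $c\ge c_j$. Let $W^-$ be $W$ with $S$ deleted, and also with $U_q$ deleted if $l^*=q-1$.

*Step 1: The seed is almost unpredictable.* We claim that

$$d_{\rm TV}(P_{W^-,S},\,P_{W^-}\times\mathrm{Unif})=o(1).\tag{7}$$

If $\ell=Q$, the distance is zero by (∗). Suppose $\ell=l^*<Q$, so that $U^\ell$ is a protocol of type $(\ell,h)$. We use the pointer-chasing induction of [11].

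Let $V^\ell$ be the path of tree $(h,\ell,j)$. Let $\Lambda_t$ consist of $K_{\setminus j}$ and of $\Gamma$ with $A_j,V_t,\dots,V_\ell$ deleted. Put $W_t=(\Lambda_t,U^t)$ and

$$\Delta_t=d_{\rm TV}(P_{W_t,V_t},\,P_{W_t}\times\mathrm{Unif}).$$

Then $W_\ell=W^-$ and $W_{t+1}=(W_t,V_t,U_{t+1})$. Since $V_1$ belongs to the receiver of $U_1$, (∗) gives $\Delta_1=0$.

For $t<\ell$, let $T_a=T(V^{t-1},a)$ for $a\in[1:N]$, so that $V_{t+1}=T_{V_t}$. These labels belong to the receiver of round $t+1$, while $V_t$ and $U_{t+1}$ come from the other node. By (∗), $(T_a)_a$ is independent of $(V_t,U_{t+1})$ given $W_t$. Writing $e(w_t,a)=d_{\rm TV}(P_{T_a|W_t=w_t},\mathrm{Unif})\in[0,1]$, we get

$$\Delta_{t+1}=\mathsf E\,e(W_t,V_t)\le\Delta_t+\frac1N\sum_a\mathsf E\,e(W_t,a).$$

The $T_a$ are i.i.d. uniform given $\Lambda_t$, and $\mathsf P\{A_j=0\}=\eta$. Therefore

$$\sum_aI_{\rm off}(T_a;W_t)\le I_{\rm off}(X_1,X_2;U|\Lambda_t)\le r(U)/\eta.$$

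By Pinsker's and Jensen's inequalities, $\Delta_{t+1}\le\Delta_t+\sqrt{r(U)/(\eta N)}$. Since $r(U)=O(b)$, $N=b^2$, and $\ell<Q$, this proves (7).

*Step 2: An unpaid key is almost uniform.* The seed $S$ is either hidden or a label of the other node. If $U_q$ is missing from $W^-$, it is also drawn by the other node. By (∗), the conditional law of $X_h$ given $W$ thus depends only on $W^-$. In particular, $J_h$ is a function of $(Z_h,W^-)$.

Write $K_j^{(h)}=Y'\oplus\mathrm{Ext}_c(Z',S)$. Here $Z'$ is the first $(c+4)b$ bits of $Z_h$, and $Y'$ is the XOR of $Y_j^{(h)}$ with the other masks, a function of $(X_h,W^-)$. Fix $w^-$ and put

$$\pi(z,y)=P_{\rm off}\{Z'=z,\ Y'=y,\ J_h\le c_jb\mid W^-=w^-\}.$$

Each value of $Z_h$ with $J_h\le c_jb$ has conditional probability at most $2^{c_jb-B}$. Hence

$$\pi(z,y)\le2^{B-(c+4)b}\,2^{c_jb-B}\le2^{-4b}.$$

The values $y$ with $\pi(y):=\sum_z\pi(z,y)<2^{-2b}$ have total mass at most $2^{-b}$. For every other $y$, the pmf $\pi(\cdot|y)$ satisfies the hypothesis of Lemma 2. When $S=\sigma$, subadditivity of the positive part gives

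$$d_h\le\sum_y\pi(y)\,d_{\rm TV}\big(\mathrm{Ext}_c(Z'_y,\sigma),\mathrm{Unif}\big),\qquad Z'_y\sim\pi(\cdot|y).$$

The average over a uniform $\sigma$ is at most $b^{-1/3}+2^{-b}$. Together with (7), this proves (6).

*Step 3: Switching the key on.* The law $P_{\rm on}$ is $P_{\rm off}$ conditioned on $K_j^{(1)}=K_j^{(2)}$, an event of probability $2^{-b}$. Put $x_h(k,w)=\min\{2^b\alpha_h(k|w),\bar\alpha_h(w)\}\le1$. By (∗),

$$\begin{aligned}P_{\rm on}\{K_j=k,W=w\}&=2^bP_{\rm off}(w)\prod_{h=1}^2P_{\rm off}\{K_j^{(h)}=k\mid w\}\\&\ge2^{-b}P_{\rm off}(w)\,x_1(k,w)\,x_2(k,w)=:\mu(k,w).\end{aligned}$$

We have $x_1x_2\ge\bar\alpha_1\bar\alpha_2-(\bar\alpha_1-x_1)-(\bar\alpha_2-x_2)$ and $2^{-b}\sum_k(\bar\alpha_h-x_h)=d_h$. By (∗) and (6), the total mass of $\mu$ therefore satisfies

$$\omega:=\sum_{k,w}\mu(k,w)\ge\mathsf E_{\rm off}[\bar\alpha_1\bar\alpha_2-d_1-d_2]=P_{\rm off}\{J\le c_jb\}-o(1).$$

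Introduce an auxiliary event whose joint probability with $\{K_j=k,W=w\}$ under $P_{\rm on}$ is $\mu(k,w)$, and condition on its indicator. With $\mu(w)=\sum_k\mu(k,w)$,

$$\begin{aligned}H_{\rm on}(K_j|W)&\ge\sum_{k,w}\mu(k,w)\log\frac{\mu(w)}{\mu(k,w)}\\&\overset{(a)}\ge\sum_w\mu(w)\log\frac{2^b\mu(w)}{P_{\rm off}(w)}\\&\overset{(b)}\ge\omega b+\omega\log\omega\ \ge\ \omega b-1,\end{aligned}$$

where (a) follows from $\mu(k,w)\le2^{-b}P_{\rm off}(w)$ and (b) from the log-sum inequality. Since $I(K_j;U|\Gamma,K_{\setminus j})=(1-\eta)\big(b-H_{\rm on}(K_j|W)\big)$, the lemma follows. ∎

### D. Completion of the Proof of Theorem 2

Lemma 3 measures the payment under a different law for each key, whereas (5) refers to the true law. The difference averages out over the keys, and this requires no bound on the number of rounds.

Let $R\le R_0$ and $\lambda r(U)\le R$. Let $\nu$ be the number of $j\in[1:m]$ with $c_jb<J$. Since the prices are nondecreasing, these are exactly the indices $j\le\nu$. The variables $\xi_j=\mathbf 1\{A_j=0\}/\eta-1$ are independent, with mean zero and variance at most $1/\eta$. By Doob's $L^2$ maximal inequality,

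$$\sum_j\mathsf P\{J>c_jb\mid A_j=0\}=\mathsf E\sum_{j\le\nu}(1+\xi_j)\le\mathsf E\nu+\mathsf E\max_{s\le m}\Big|\sum_{j\le s}\xi_j\Big|\le\mathsf E\nu+2\sqrt{m/\eta}.$$

The keys are independent given $\Gamma$, so $L\le\sum_jI(K_j;U|\Gamma,K_{\setminus j})$. With $\vartheta=\delta\,\mathsf E\nu$, Lemma 3 gives

$$\lambda L\le\vartheta+\frac{2I^*}{\sqrt{\eta m}}+o(1).\tag{8}$$

On the other hand, $C(\nu\delta)\le c_\nu\delta\le\lambda J^+$. Convexity of $C$ and (5) give $C(\vartheta)\le\lambda(D+2)$. For $\vartheta'=\min\{\vartheta,\lambda L\}$, it follows from (3) that

$$\vartheta'+C(\vartheta')\le\lambda(L+D+2)\le R+2\lambda.$$

Hence $\vartheta'\le f(R+2\lambda)\le f(R)+2\lambda$. Inequality (8) remains true with $\vartheta'$ in place of $\vartheta$. Using (3) once more,

$$\lambda\tilde\theta(R/\lambda)\le f(R)+\frac{2I^*}{\sqrt{\eta m}}+o(1).\tag{9}$$

This also holds for $R>R_0$, because $L\le mb$ and $\lambda mb=I^*=f(R)$.

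Finally, mix the constructed source, with probability $\lambda$, with a constant source. By Lemma 1, every curve of the mixture is within $o(1)$ of $\lambda\tilde\theta(R/\lambda)$. By (4) and (9), its profile is uniformly within

$$\eta I^*+\frac{6I^*}{m}+\frac{2I^*}{\sqrt{\eta m}}+o(1)$$

of $f$. Choose $\eta$ small, then $m$ large, and then $b$ large. ∎

### E. Proof of Theorem 3

Admissible families form a convex set, so $\mathcal V$ is convex. Consider the family $f_q^{(i)}(R)=1-e^{-a_qR}$ with $0<a_1<a_2<\dots<1$. It remains admissible under small smooth perturbations of finitely many members near the rates in $\mathcal F$. Hence $\mathcal V$ has nonempty interior.

Let $\mathcal B\subset\mathcal V$ be a closed $\ell_1$ ball with center $v$ and radius $\rho>0$. Choose admissible families for its center and vertices, and interpolate linearly in each orthant. This gives admissible families $f_u$, $u\in\mathcal B$, that have table $u$ and depend continuously on $u$ in the supremum norm.

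Put $\epsilon=\rho/(3|\mathcal F|)$. Choose points $u_1,\dots,u_M\in\mathcal B$ and a continuous partition of unity $(\lambda_a(u))$ such that $\lambda_a(u)>0$ implies $\|f_{u_a}-f_u\|_\infty\le\epsilon$. For $\tau\ge1$, Theorem 2 provides sources $p_a$ whose profiles are within $\epsilon$ of the admissible families $\tau f_{u_a}(R/\tau)$.

Let $p_u$ be the mixture that selects $p_a$ with probability $\lambda_a(u)/\tau$ and a constant source otherwise. Take $\tau$ so large that the selection variable has entropy at most $\epsilon$ for every $u$. By Lemma 1 and concavity, the profile of $p_u$ is within $3\epsilon$ of $f_u$. Its table $\Psi(u)$ thus satisfies $\|\Psi(u)-u\|_1\le\rho$.

The map $\Psi$ is continuous. Indeed, $p_u$ varies continuously on fixed alphabets. For a fixed protocol, $r$ and $g$ are linear combinations of entropies of $X_1$, $X_2$, and $(X_1,X_2)$, with or without conditioning on $U$. These are continuous in total variation, with a modulus that depends only on the source alphabets [16]. Continuity of $\Psi$ then follows from Theorem 1 and the Lipschitz property.

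The map $u\mapsto v+u-\Psi(u)$ is therefore continuous and sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi(u)=v$. ∎

## IV. RELATIONSHIP TO SECRET KEY GENERATION

Suppose the nodes instead use public communication of type $(q,i)$ and total rate $R$ to generate a secret key. By the characterization of Liu, Cuff, and Verdú [7], the largest key rate is

$$\kappa_q^{(i)}(R)=\sup\{g(U):r(U)-g(U)\le R\}.$$

These curves are nonnegative, concave, and nondecreasing, and they satisfy (A2) and (A3). Away from zero rate, they obey no further constraint up to approximation.

**Proposition 2:** Let $(\varphi_q^{(i)})$ be a family of continuous, nonnegative, concave, nondecreasing functions on $[0,\infty)$ satisfying (A2) and (A3). For every $\epsilon>0$ there is a finite-alphabet source with $|\kappa_q^{(i)}(R)-\varphi_q^{(i)}(R)|\le\epsilon$ for all $q$, $i$, and $R\ge\epsilon$.

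*Proof:* Suppress the indices and let $I^*$ be the common limit. Define

$$f(R)=\max\{\vartheta\in[0,R]:\vartheta\le\varphi(R-\vartheta)\}.$$

This family is admissible. Take a source whose profile is within $\epsilon'$ of it.

If $r(U)-g(U)\le R$, then $g(U)\le f(r(U))+\epsilon'$ and $r(U)-f(r(U))\le R+\epsilon'$. Hence $\kappa(R)\le\varphi(R+\epsilon')+\epsilon'$.

Conversely, $f(R+\varphi(R))\ge\varphi(R)$. So some protocol has $r(U)\le R+\varphi(R)$ and $g(U)\ge\varphi(R)-2\epsilon'$. Hence $\kappa(R+2\epsilon')\ge\varphi(R)-2\epsilon'$.

Each $\varphi$ has slope at most $2I^*/\epsilon$ on $[\epsilon/2,\infty)$. The claim follows on taking $\epsilon'$ small enough. ∎

Golowich and Sudan [10] construct sources for which a key of rate $N$ needs communication $O(q\log N)$ with $q+2$ rounds, but $\sqrt N/\mathrm{polylog}\,N$ with $q$ rounds. Proposition 2 does not recover these explicit growth rates. It shows instead that an unbounded gap can be placed at any single round, and that the entire tradeoff before and after that round can be prescribed as well.

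## APPENDIX: PROOF OF THEOREM 1

The supremum in Theorem 1 satisfies (A1), so it is continuous in $R$.

*Achievability.* Fix $U$ with $r(U)<R$. Use joint typicality encoding in each round without binning, as in [3], [4], with rates slightly above $I(U_l;X_{i_l}|U^{l-1})$ and a reserved index for encoding failure. The tester accepts if no failure occurred and its sequence is jointly typical with the $q$ codewords. By the covering and Markov lemmas [15], the type I error probability vanishes for suitable codebooks.

Upon acceptance, each node's sequence is jointly typical with the selected codewords. For a fixed transcript, this has probability at most $2^{-n(I(U;X_1)+I(U;X_2)-\delta')}$ under $H_1$, where $\delta'>0$ can be made arbitrarily small. There are at most $2^{n(r(U)+\delta')}$ transcripts, and $I(U;X_1)+I(U;X_2)-r(U)=g(U)$.

*Converse.* Let $M$ be the transcript of a test with type I error probability at most $\epsilon$ and type II error probability $\beta$. Information quantities below are computed under $H_0$. Define

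$$n\vartheta=I(X_1^n;X_2^n)-I(X_1^n;X_2^n|M).$$

By [5, Theorem 4], the relative entropy between the laws of $(M,X_{i'}^n)$ under $H_0$ and $H_1$ is at most $n\vartheta$. Data processing gives $(1-\epsilon)\log(1/\beta)\le n\vartheta+1$.

Following Kaspi [17], let $W_t=(X_1^{t-1},X_{2,t+1}^n)$. Given $W_t$, the three objects $X_{1,t+1}^n$, $X_2^{t-1}$, and $(X_{1t},X_{2t})$ are independent. Choose $t$ uniformly and include $(t,W_t)$ in the first message. Then $U=(t,W_t,M)$ is a protocol of type $(q,i)$ for $(X_{1t},X_{2t})$. The chain rule gives

$$\sum_tI(X_{1t};X_{2t}|M,W_t)\le I(X_1^n;X_2^n|M),$$

$$\sum_tI(M;X_{1t}|X_{2t},W_t)\le I(M;X_1^n|X_2^n),$$

and the counterpart of the second inequality with the nodes exchanged. Since $r(U)-g(U)=I(U;X_1|X_2)+I(U;X_2|X_1)$, it follows that $g(U)\ge\vartheta$ and

$$r(U)-g(U)\le H(M)/n-\vartheta\le R-\vartheta.$$

If $\vartheta>0$, run $U$ with probability $\vartheta/g(U)$ and stay silent otherwise. This gives a protocol with gain $\vartheta$ and rate at most $R$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

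## REFERENCES

[1] T. Berger, "Decentralized estimation and decision theory," in *Proc. IEEE Inf. Theory Workshop*, 1979.

[2] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, pp. 533–542, 1986.

[3] Y. Xiang and Y.-H. Kim, "Interactive hypothesis testing against independence," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

[4] G. Katz, P. Piantanida, and M. Debbah, "Collaborative distributed hypothesis testing," arXiv:1604.01292, 2016.

[5] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM Symp. Theory Comput.*, 2019; arXiv:1901.09100.

[6] H. Tyagi, "Common information and secret key capacity," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[7] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

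[8] J. Liu, "A few interactions improve distributed nonparametric estimation, optimally," arXiv:2107.00211, 2021.

[9] M. Bafna, B. Ghazi, N. Golowich, and M. Sudan, "Communication-rounds tradeoffs for common randomness and secret key generation," in *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2019.

[10] N. Golowich and M. Sudan, "Round complexity of common randomness generation: The amortized setting," in *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2020; arXiv:1909.00323.

[11] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, no. 1, 1993.

[12] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, vol. 52, no. 1, 1996.

[13] S. P. Vadhan, "Constructing locally computable extractors and cryptosystems in the bounded-storage model," *J. Cryptology*, vol. 17, no. 1, 2004.

[14] A. A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, vol. 106, no. 2, 1992.

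[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[16] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, no. 5, 2004.

[17] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 31, no. 6, pp. 735–740, 1985.
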